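# When Is a Wider Mean-Field Neural Network Better?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field Langevin dynamics with $N$ particles trains a two-layer network of width $N$. Its objective converges to a value that exceeds the infinite-width optimum by the particle approximation error $\Delta_N$. Nitanda (2024) proved $\Delta_N\le LR^2/(2N)$ at every temperature $\lambda$, where $L$ is the smoothness of the loss and $R$ bounds the neurons. We ask whether $\Delta_N$ itself decreases with $N$, that is, whether one more neuron always helps. For convex $L$-smooth losses we find a phase transition exactly at $\lambda=LR^2/2$. Above this temperature, the error decreases from a width that depends only on $\kappa=LR^2/\lambda$. Below it, an extra neuron can hurt at arbitrarily large widths. For the squared loss, we show that monotonicity holds at all temperatures beyond a worst-case width of exact order $\kappa\log\kappa$ as $\kappa\to\infty$, and we determine the gain from each further neuron to leading order. For the logistic loss we obtain a polynomial threshold. No threshold depends on the dimension, the sample size, or a logarithmic Sobolev constant.

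## 1 Introduction

Training an infinitely wide two-layer network with weight decay and gradient noise amounts to minimizing
$$\mathcal L(\mu)=F(\mu)+\lambda\,\mathrm{Ent}(\mu)\tag{1}$$
over the distribution $\mu$ of a neuron's parameter. Here $F$ is the regularized risk, which is convex in $\mu$, $\mathrm{Ent}$ is the negative entropy, and $\lambda>0$ is the temperature. *Mean-field Langevin dynamics* (MFLD) solves this problem (Mei et al., 2018). It does so exponentially fast under a logarithmic Sobolev inequality (LSI) (Nitanda et al., 2022; Chizat, 2022).

When the same noisy gradient flow is run on $N$ neurons $\mathbf X=(X^1,\dots,X^N)$ with empirical measure $\mu_{\mathbf X}$, it minimizes instead
$$\mathcal L^{(N)}(\mu^{(N)})=N\,\mathbb E_{\mathbf X\sim\mu^{(N)}}[F(\mu_{\mathbf X})]+\lambda\,\mathrm{Ent}(\mu^{(N)}).\tag{2}$$
Let $\mu_*$ and $\mu_*^{(N)}$ be the minimizers of (1) and (2). The cost of finite width is the *particle approximation error*
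$$\Delta_N=\tfrac1N\mathcal L^{(N)}(\mu_*^{(N)})-\mathcal L(\mu_*).\tag{3}$$
Chen et al. (2022) and Suzuki et al. (2023) bounded $\Delta_N$ in terms of an LSI constant, which can be exponentially poor in $1/\lambda$. Nitanda (2024) removed that constant and obtained $\Delta_N\le LR^2/(2N)$. Chewi et al. (2024) and Nitanda et al. (2025) then supplied convergence rates that do not deteriorate with $N$.

These results give a decreasing upper bound, but they do not compare two finite networks. It has been reported empirically that wider networks do better under the maximal update parametrization (Yang et al., 2022), which for two layers is the mean-field one. The corresponding question about (3) is:

> *Does the $N$-th neuron help? That is, does $\Delta_N\le\Delta_{N-1}$ hold?*

To our knowledge, this question has not been studied. When $\Delta_N$ is of order $1/N$, it concerns the sign of a quantity of order $1/N^2$, which the bounds above cannot resolve.

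### 1.1 Contributions

The answer is governed by the single number $\kappa=LR^2/\lambda$.

- For general convex $L$-smooth losses, we identify the critical temperature $\lambda=LR^2/2$ (Theorem 1). If $\kappa<2$, every neuron beyond a width depending only on $\kappa$ helps. If $\kappa>2$, no such width exists.
- For the squared loss, we prove that every neuron beyond width $O(\kappa\log\kappa)$ helps, and that this order is optimal (Theorem 2). Beyond this width, the $N$-th neuron removes a fraction of about $1/N$ of the remaining error.
- For the logistic loss and similar losses, we prove that width $O(\kappa^4)$ suffices (Theorem 3). We also translate these results into a comparison between finite-particle MFLDs (Corollary 1).

The proof of Theorem 1 starts from an exact identity. It writes $\Delta_{N-1}-\Delta_N$ as a gain from averaging, which is a Bregman divergence, minus an entropic cost of the dependence among neurons. Expressing objective gaps through Bregman and KL divergences is the idea of Nitanda (2024), who compared width $N$ with infinite width. We compare neighboring widths, and bound the gain and the cost by the same quantity with asymptotically optimal constants. Section 4 gives the details.

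### 1.2 Notations

We write $X^{\le k}$, $X^{<N}$ and $X^{-i}$ for the first $k$ particles, the first $N-1$ particles, and all particles but the $i$-th. Relative entropy is $\mathrm{KL}$, and conditional mutual information is $I(\cdot\,;\cdot\mid\cdot)$. On $\mathbb R^n$ we use the inner product $\langle u,v\rangle=\frac1n\sum_ju_jv_j$, with norm $|\cdot|$; gradients on $\mathbb R^n$ refer to it. For a random vector, $\mathrm{Var}\,f=\mathbb E|f-\mathbb Ef|^2$. We set $x_\pm=\max(\pm x,0)$ and $\cos_+x=\cos x\cdot\mathbf 1_{|x|\le\pi/2}$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and universal, and may change from line to line.

## 2 Preliminaries

This section fixes the model and recalls what is known about $\Delta_N$.

### 2.1 Problem setting

Let $h(x,\cdot)$ be a neuron with parameter $x\in\mathbb R^d$, and let $(z_j,y_j)_{j=1}^n$ be training data. For $\lambda'>0$, set
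$$F(\mu)=\frac1n\sum_{j=1}^n\ell\big(\mathbb E_{X\sim\mu}[h(X,z_j)],\,y_j\big)+\lambda'\,\mathbb E_{X\sim\mu}\|X\|_2^2 .$$

**Assumption 1.** The neuron $h$ is measurable with $|h|\le R$. Each $\ell(\cdot,y)$ is convex and has an $L$-Lipschitz derivative.

We will work in normalized variables. Put
$$\rho=\mathcal N\big(0,\tfrac{\lambda}{2\lambda'}I_d\big),\qquad \xi(x)=\big(h(x,z_j)/R\big)_{j}\in[-1,1]^n,\qquad \Phi(u)=\frac1n\sum_j\phi_j(u_j),$$
where $\phi_j(a)=\ell(Ra,y_j)/\lambda$. Each $\phi_j$ is convex with $\kappa$-Lipschitz derivative. Write $\xi_i=\xi(X^i)$. By the Gibbs variational principle, $\mu_*^{(N)}$ has density proportional to $\exp(-N\Phi(\frac1N\sum_i\xi_i))$ with respect to $\rho^{\otimes N}$. Moreover $\Delta_N=\lambda(g_N-g_\infty)$, where
$$g_N=-\frac1N\log\mathbb E_{\rho^{\otimes N}}\,e^{-N\Phi(\frac1N\sum_i\xi_i)},\qquad g_\infty=\min_\mu\big\{\Phi(\mathbb E_\mu\xi)+\mathrm{KL}(\mu\|\rho)\big\}.\tag{4}$$
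For $\vartheta\in\mathbb R^n$, let $\rho_\vartheta\propto e^{-\langle\vartheta,\xi\rangle}\rho$. By Brouwer's theorem, the map $m\mapsto\int\xi\,d\rho_{\nabla\Phi(m)}$ has a fixed point $m_*$. By convexity, $\mu_*=\rho_{\nabla\Phi(m_*)}$.

### 2.2 Mean-field Langevin dynamics and finite-particle approximation

For a smooth neuron, $\mu_*^{(N)}$ is the stationary law of the finite-particle MFLD
$$d\mathbf X_t=-N\nabla_{\mathbf X}F(\mu_{\mathbf X_t})\,dt+\sqrt{2\lambda}\,d\mathbf W_t.\tag{5}$$
Thus $\Delta_N$ is the error that remains after training for an infinitely long time. Nitanda (2024, Theorem 1) showed that
$$\frac\lambda N\,\mathrm{KL}(\mu_*^{(N)}\|\mu_*^{\otimes N})\le\Delta_N\le\frac{LR^2}{2N}.\tag{6}$$

Two classical tools bear on our question. First, placing two independent networks side by side shows that $N\Delta_N$ is subadditive. Such arguments are standard for mean-field spin models (Bianchi et al., 2003). They give $\Delta_{kN}\le\Delta_N$, but do not compare consecutive widths in general. Second, for one fixed and sufficiently smooth problem, Laplace expansions describe $\Delta_N$ as $N\to\infty$ (Bolthausen, 1986; Albeverio and Liang, 2005). They do not say at which width the asymptotic regime begins. Recent sharp results on finite-particle errors (Arnese and Lacker, 2026; Sharrock et al., 2026) compare marginals with their mean-field limit, and do not compare neighboring widths.

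## 3 Main results

We treat general losses first, then the squared and logistic losses, and finally the dynamics.

### 3.1 Critical temperature for monotonicity in the width

**Theorem 1.** *There is a universal constant $C_0$ such that the following hold.*

1. *Under Assumption 1, $\Delta_N\le\Delta_{N-1}$ for every $N\ge2$ with $\kappa\,(1+C_0N^{-1/3})\le2$.*
2. *Let $N\ge3$, and let $L,R,\lambda,\lambda'>0$ satisfy $\kappa>2\,\frac{N-1}{N-2}\,(1-2^{2-N})$. Then there is a problem satisfying Assumption 1, with $d=n=1$ and $h(x,z)=R\tanh(xz)$, for which $\Delta_N>\Delta_{N-1}$.*

If $\lambda>LR^2/2$, part 1 applies to all $N\ge(C_0\kappa/(2-\kappa))^3$, whatever the data and the loss. If $\lambda\ge(1+C_0)LR^2/2$, it applies to every width. If $\lambda<LR^2/2$, part 2 applies to $N=3$ and to every sufficiently large $N$. The transition therefore occurs exactly where the bound (6) on $\mathrm{KL}(\mu_*^{(N)}\|\mu_*^{\otimes N})$ equals one.

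### 3.2 Width thresholds at low temperature

The losses in Theorem 1(2) have curvature that oscillates on the scale $1/N$. For standard losses, monotonicity survives at low temperature once the network is wide enough. Since $R$ can always be enlarged, we assume $\kappa\ge1$ here.

**Theorem 2.** *Suppose Assumption 1 holds with $\ell(a,y)=\frac L2(a-y)^2$ and $\kappa\ge1$.*

1. *There are universal constants $C_1,C_2$ such that for all $N\ge C_1\kappa\log(2\kappa)$,*
$$\big|(N-1)(\Delta_{N-1}-\Delta_N)-\Delta_N\big|\le C_2\sqrt{\frac{\kappa\log N}{N}}\;\Delta_N\le\frac{\Delta_N}2.\tag{7}$$
*In particular, $\Delta_N\le\Delta_{N-1}$.*
2. *For each $a\in(0,2/\pi^2)$ and all sufficiently large $\kappa$, there is a problem with $d=n=1$ and $h(x,z)=R\tanh(xz)$ such that $\Delta_N>\Delta_{N-1}$ for every odd $N$ with $1+\log\kappa\le N\le a\,\kappa\log\kappa$.*

Estimate (7) is a relative one, so it remains informative when $\Delta_N$ is far below the bound (6).

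The next result uses the self-concordance condition of Bach (2010). The logistic loss with labels $\pm1$ satisfies it with $\Gamma=1$.

**Theorem 3.** *Suppose Assumption 1 holds, $\kappa\ge1$, and each $\ell(\cdot,y)$ is $C^3$ with $|\partial_a^3\ell|\le\Gamma\,\partial_a^2\ell$. There is a constant $C_3$, depending only on $\Gamma R$, such that for all $N\ge C_3\kappa^4$,*
$$(N-1)(\Delta_{N-1}-\Delta_N)\ge\Delta_N/4.$$

### 3.3 Application: comparing finite-particle dynamics

Suppose the drift of (5) is Lipschitz and $\mu_*^{(N)}$ satisfies an LSI with constant $\bar\alpha$. It is standard that the law $\mu_t^{(N)}$ of $\mathbf X_t$ then satisfies
$$\mathrm{KL}(\mu_t^{(N)}\|\mu_*^{(N)})\le e^{-2\bar\alpha\lambda t}K_0,\qquad K_0=\mathrm{KL}(\mu_0^{(N)}\|\mu_*^{(N)}).$$

**Corollary 1.** *In this setting, assume the conditions of Theorem 2(1) or Theorem 3, and let $\Delta_N>0$. For $t\ge\frac1{2\bar\alpha\lambda}\log\frac{4\lambda K_0}{\Delta_N}$,*
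$$\tfrac1N\mathcal L^{(N)}(\mu_t^{(N)})<\tfrac1{N-1}\min_\nu\mathcal L^{(N-1)}(\nu).$$

*Proof.* The left side exceeds its minimum by $\frac\lambda N\mathrm{KL}(\mu_t^{(N)}\|\mu_*^{(N)})\le\frac{\Delta_N}{4N}<\Delta_{N-1}-\Delta_N$. ∎

After a finite time, the wider network thus has a smaller objective than any training procedure can reach with one neuron fewer. In the examples of Theorems 1(2) and 2(2), the roles are reversed.

## 4 Proof outline and key results

Fix $N\ge2$ and put $\tau=\kappa/N$. Let $P=\mu_*^{(N)}$ and $P'=\mu_*^{(N-1)}$. Let $P_1$ and $P_{<N}$ be the laws of $X^N$ and $X^{<N}$ under $P$. Expectations refer to $P$ unless indicated otherwise. Let $B(v,w)=\Phi(v)-\Phi(w)-\langle\nabla\Phi(w),v-w\rangle$ be the Bregman divergence, and define
$$u=\frac1N\sum_{i\le N}\xi_i,\qquad u'=\frac1{N-1}\sum_{i<N}\xi_i,\qquad\theta=\nabla\Phi(u),\qquad\theta'=\nabla\Phi(u'),$$
$$b=(N-1)B(u',u),\qquad b'=NB(u,u').$$
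Since $u-u'=(\xi_N-u')/N$ has norm at most $2/N$,
$$N\Phi(u)=N\Phi(u')+\langle\theta',\xi_N-u'\rangle+b',\qquad 0\le b,\,b'\le2|\theta-\theta'|\le4\tau.\tag{8}$$

The following three propositions are proved in Appendix A.1. The first gives the exact value of one neuron.

**Proposition 1.** *With $I_k=I(X^N;X^{<N}\mid X^{\le k})$,*
$$\frac{N-1}\lambda(\Delta_{N-1}-\Delta_N)=\mathbb Eb-\frac1N\sum_{k=0}^{N-1}I_k-\mathrm{KL}(P_{<N}\|P').\tag{9}$$

The middle term is the deficit in Han's inequality (Han, 1978). We measure all three terms against
$$\mathcal E=N\,\mathbb E|\theta-\theta'|^2,$$
the sensitivity of the loss gradient to deleting a neuron. Co-coercivity (Lemma 1(a) in Appendix B) gives
$$\mathbb Eb\ge\frac{N-1}{2\kappa N}\,\mathcal E.\tag{10}$$

To bound the cost sharply, we need an Efron–Stein inequality for $P$ whose constant is close to that of a product measure. Let $\mathbb E_i=\mathbb E[\,\cdot\mid X^{-i}]$ and $Q_if=f-\mathbb E_if$.

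**Proposition 2.** *Suppose $\kappa\le2$ and $\epsilon:=\kappa N^{-1/3}\le c$. For every bounded scalar- or vector-valued $f$ and every $0\le k<N$,*
$$\mathbb E\,\mathrm{Var}(f\mid X^{\le k})\le(1+C\epsilon)\sum_{i>k}\mathbb E|Q_if|^2.$$

**Proposition 3.** *Under the same conditions,*
$$I_k\le\Big(\frac{N-k}{2N}+CN^{-1/3}\Big)\mathcal E,\qquad \mathrm{KL}(P_{<N}\|P')\le CN^{-1/2}\mathcal E.$$

The gain is thus at least about $\mathcal E/(2\kappa)$. After averaging over $k$, the cost is at most about $\mathcal E/4$. The two balance at $\kappa=2$.

*Proof of Theorem 1(1).* The hypothesis gives $\kappa\le2$ and $\epsilon\le2/C_0$, so Proposition 3 applies if $C_0$ is large. By (9) and (10),
$$\frac{N-1}\lambda(\Delta_{N-1}-\Delta_N)\ge\Big(\frac{N-1}{4N}\big(1+C_0N^{-1/3}\big)-\frac{N+1}{4N}-CN^{-1/3}\Big)\mathcal E.$$
The bracket is at least $(C_0/8-1/2-C)N^{-1/3}$, which is nonnegative for large $C_0$. ∎

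The examples in Theorem 1(2) make (10) an equality. Their loss is linear except near the outputs that $N-1$ binary neurons can produce. The example in Theorem 2(2) uses parity (Appendix A.2).

At low temperature, the gain and the cost in (9) can nearly cancel, so we use different decompositions. For Theorem 2(1), we show that the effective potential seen by one neuron is close to a quadratic (Appendix A.3). For Theorem 3, we use an integration by parts that cancels $b$ against $b'$ (Appendix A.4).

## Conclusion and Discussion

We asked when one more neuron lowers the optimal objective of a mean-field network. For general smooth convex losses, the answer changes at $\lambda=LR^2/2$. For the squared loss, the worst-case width beyond which every neuron helps has order $\kappa\log\kappa$.

Our results concern the entropy-regularized objective, and we make no claim about the unregularized or test risk. The loss in Theorem 1(2) depends on $N$. Theorem 1 leaves open the critical point $\kappa=2$, and finitely many widths for each $\kappa$ between $2/(1+C_0)$ and $2$. We conjecture that $\kappa\le2$ implies monotonicity at every width. The optimal constant in Theorem 2 and the optimal exponent in Theorem 3 also remain open.

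# Appendix

## A Omitted Proofs

Lemmas 1 and 2, used below, are in Appendix B.

### A.1 Monotonicity above the critical temperature

**Proof of Proposition 1.** Put $K_1=\mathrm{KL}(P_1\|\rho)$ and $T=\mathrm{KL}(P\|P_1^{\otimes N})$, so that $\mathrm{KL}(P\|\rho^{\otimes N})=T+NK_1$. Since $dP/d\rho^{\otimes N}=e^{Ng_N-N\Phi(u)}$,
$$g_N=\mathbb E\Phi(u)+K_1+T/N.\tag{11}$$
The formula for the density of $P'$ similarly gives
$$\mathrm{KL}(P\|P'\otimes P_1)=T+(N-1)\big(K_1+\mathbb E\Phi(u')-g_{N-1}\big).$$
By exchangeability $\mathbb E[u'\mid u]=u$, so $(N-1)\,\mathbb E[\Phi(u')-\Phi(u)]=\mathbb Eb$. Eliminating $K_1$ yields
$$(N-1)(g_{N-1}-g_N)=\mathbb Eb+T/N-\mathrm{KL}(P\|P'\otimes P_1).$$
Finally, the chain rule and exchangeability give
$$\mathrm{KL}(P\|P'\otimes P_1)=\mathrm{KL}(P_{<N}\|P')+I_0,\qquad T=\sum_{k=0}^{N-1}I(X^N;X^{\le k})=\sum_{k=0}^{N-1}(I_0-I_k).$$
Substituting these proves (9). ∎

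**Proof of Proposition 2.** We use a discrete Bochner argument (cf. Boudou et al., 2006). Wang (2024) used convexity in a similar way for the diffusion.

*Step 1: smoothing.* Replace each $\phi_j$ by its moving average over windows of half-length $\delta=N^{-2/3}$. The new second derivative lies in $[0,\kappa]$ and is $(\kappa/\delta)$-Lipschitz. The function $N\Phi$ increases by an amount in $[0,N\kappa\delta^2]=[0,\epsilon]$, so the density of $P$ changes by a factor in $[e^{-\epsilon},e^{\epsilon}]$. Each expectation in the proposition has the form $\inf_g\mathbb E|f-g|^2$ over a fixed class of functions $g$, so it changes by at most this factor. It therefore suffices to treat the smoothed $\Phi$. We may also take $f$ scalar.

*Step 2: two particles.* Set $a_i=\mathbb E_i[\xi_iQ_if]$ and $D=\nabla^2\Phi(u)/N$, so that $0\preceq D\preceq\tau I$. Fix $i\ne l$. In this step only, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ are conditional on all the other particles. We will use $\tau^2\le2\epsilon/N\le2\tau$.

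Let $D_{il}=\nabla^2\Phi\big(u-(\xi_i+\xi_l)/N\big)/N$, which does not depend on $(X^i,X^l)$. All coordinates of $\xi$ lie in $[-1,1]$, and $\kappa/(\delta N^2)=\epsilon/N$. Hence $\|D-D_{il}\|_{\rm op}=O(\epsilon/N)$. By Taylor's formula, the law of $(X^i,X^l)$ has density
$$e^{\alpha(x)+\alpha(x')-K(x,x')},\qquad K(x,x')=\langle\xi(x),D_{il}\,\xi(x')\rangle+O(\epsilon/N),$$
with respect to the product of its marginals, for some function $\alpha$. This density integrates to one in each variable, and $K=O(\tau)$. It follows first that $\alpha$ has oscillation $O(\tau)$, and then that $\alpha=O(\tau)$. The density therefore equals $1+\alpha(x)+\alpha(x')-K+O(\tau^2)$. For centered functions $f_i(X^i)$ and $f_l(X^l)$, we obtain $\|\mathbb E_if_i\|\le C\tau\|f_i\|$ and
$$\mathbb E[f_if_l]=-\big\langle\mathbb E[\xi_if_i],\,D_{il}\,\mathbb E[\xi_lf_l]\big\rangle+O(\epsilon/N)\,\|f_i\|\|f_l\|.\tag{12}$$

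The correlation of $f_i$ and $f_l$ is thus at most $C\tau<1$, so the sums $\text{const}+f_i+f_l$ form a closed subspace. Decompose $f=\text{const}+f_i+f_l+r$ with $r$ orthogonal to this subspace. Then $Q_if=f_i-\mathbb E_if_i+r$, and likewise for $l$. With $s=\|Q_if\|+\|Q_lf\|$, we get $\|f_i\|,\|f_l\|\le2s$ and $\|a_i\|,\|a_l\|\le s$. We also get
$$\mathbb E[Q_if\,Q_lf]=\|r\|^2-\mathbb E[f_if_l]+O(\tau^2s^2),\qquad \big\|a_i-\mathbb E[\xi_if_i]\big\|\le\|r\|+C\tau s,$$
and the second bound holds for $l$ too. Combining these with (12),
$$\mathbb E[Q_if\,Q_lf]\ge\mathbb E\langle a_i,Da_l\rangle+\|r\|^2-C\tau\|r\|s-\frac{C\epsilon}Ns^2\ge\mathbb E\langle a_i,Da_l\rangle-\frac{C\epsilon}Ns^2.\tag{13}$$

*Step 3: summation.* Now condition only on $X^{\le k}$, and let $\mathcal G=\sum_{i>k}Q_i$. Because $0\preceq D\preceq\tau I$,
$$\sum_{i\ne l}\langle a_i,Da_l\rangle\ge-\tau\sum_i|a_i|^2.$$
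Averaging (13) and summing over the pairs $i,l>k$ gives
$$\mathbb E(\mathcal Gf)^2\ge(1-C\epsilon)\sum_{i>k}\mathbb E(Q_if)^2=(1-C\epsilon)\,\mathbb E[f\,\mathcal Gf].$$
The operator $\mathcal G$ is a sum of orthogonal projections. Its kernel consists of the constants, because the conditional law is equivalent to a product measure. By the spectral theorem, its spectral gap is at least $1-C\epsilon$. Averaging over $X^{\le k}$ finishes the proof. ∎

**Proof of Proposition 3.** For a function $f$ of $u$, exchangeability gives $\mathbb E|Q_if(u)|^2\le\mathbb E|f(u)-f(u')|^2$. By Proposition 2,
$$\mathbb E\,\mathrm{Var}\big(f(u)\mid X^{\le k}\big)\le(1+C\epsilon)(N-k)\,\mathbb E|f(u)-f(u')|^2.\tag{14}$$
By (8), the law of $X^N$ given $X^{<N}$ is $\nu\propto e^{-b'}\rho_{\theta'}$, and $\mathbb Eb'^2\le4\mathcal E/N$.

*The bound on $I_k$.* Let $\theta_k=\mathbb E[\theta\mid X^{\le k}]$. Since $\rho_{\theta_k}$ depends only on $X^{\le k}$, we have $I_k\le\mathbb E\,\mathrm{KL}(\nu\|\rho_{\theta_k})$. Also $\rho_{\theta_k}\propto e^U\nu$ with $U=\langle\theta'-\theta_k,\xi\rangle+b'$.

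Use the formula in Lemma 1(b), and split the two terms of $U$ by Hölder's inequality with exponents $p=1+N^{-1/2}$ and $q=1+N^{1/2}$. Since $|\xi|\le1$ and $0\le qb'\le16$, the two bounds in Lemma 1(b) give
$$\mathrm{KL}(\nu\|\rho_{\theta_k})\le\frac p2|\theta'-\theta_k|^2+Cq\int b'^2\,d\nu.$$
By (14) with $f=\nabla\Phi$,
$$\mathbb E|\theta'-\theta_k|^2\le p\,\mathbb E|\theta-\theta_k|^2+q\,\frac{\mathcal E}N\le\Big(\frac{N-k}N+CN^{-1/3}\Big)\mathcal E.$$
The claim about $I_k$ follows.

*The bound on $\mathrm{KL}(P_{<N}\|P')$.* Replacing $\Phi$ by $\Phi-\langle\mathbb E\theta,\cdot\rangle$ and $\rho$ by $\rho_{\mathbb E\theta}$ changes none of $P$, $P'$, $b'$, $\mathcal E$. So assume $\mathbb E\theta=0$. Then $|\nabla\Phi|\le4$ on $[-1,1]^n$, and (14) gives $\mathbb E|\theta|^2+\mathbb E|\theta'|^2\le C\mathcal E$.

Put $m=\int\xi\,d\rho$, $w=u-m$ and $w'=u'-m$. By (8), $P_{<N}\propto e^rP'$ with
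$$r=-\Phi(u')+\langle\theta',w'\rangle+\log\int e^{-\langle\theta',\xi-m\rangle}d\rho-\log\int e^{b'}d\nu.$$
The oscillation of $r$ is bounded by a universal constant, so $\mathrm{KL}(P_{<N}\|P')\le C\,\mathrm{Var}\,r$ by Lemma 1(b). We bound the four terms of $r$ separately.

- *First term.* Convexity gives $|\Phi(u)-\Phi(u')|\le\frac2N(|\theta|+|\theta'|)$. By (14), both $\mathrm{Var}\,\Phi(u)$ and $\mathrm{Var}\,\Phi(u')$ are at most $C\mathcal E/N$.
- *Fourth term.* Its absolute value is at most $C\int b'\,d\nu$, so its second moment is at most $C\mathcal E/N$.
- *Third term.* It lies in $[0,|\theta'|^2/2]$ by Hoeffding's lemma. Since $\big||\theta|^2-|\theta'|^2\big|\le2\tau(|\theta|+|\theta'|)$, (14) gives $\mathrm{Var}(|\theta|^2)\le C\mathcal E/N$. Also $(\mathbb E|\theta|^2)^2\le C\mathcal E^2\le C\mathcal E/N$, because $\mathcal E\le16/N$. Hence
$$\mathbb E|\theta|^4+\mathbb E|\theta'|^4\le C\mathcal E/N.\tag{15}$$
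- *Second term.* By exchangeability, $\mathbb E[|\theta|^2|w|^2]=\mathbb E\langle|\theta|^2w,\xi_N-m\rangle$. This equals
$$\mathbb E\big\langle|\theta|^2w-|\theta'|^2w',\,\xi_N-m\big\rangle+\mathbb E\Big[|\theta'|^2\Big\langle w',\int\xi\,d\nu-m\Big\rangle\Big].$$
The first summand is at most $C\,\mathbb E\big[|\theta-\theta'|(|\theta|+|\theta'|)+|\theta'|^2/N\big]\le CN^{-1/2}\mathcal E$. The function $\log(d\nu/d\rho)$ has oscillation at most $2|\theta'|+4\tau$. So the second summand is at most $C\,\mathbb E|\theta'|^3+C\mathcal E/N$, which is at most $CN^{-1/2}\mathcal E$ by Cauchy–Schwarz and (15). Finally, $|\theta'||w'|\le|\theta||w|+2|\theta-\theta'|+2|\theta|/N$. Therefore $\mathbb E\langle\theta',w'\rangle^2\le CN^{-1/2}\mathcal E$.

Together these give $\mathrm{Var}\,r\le CN^{-1/2}\mathcal E$. ∎

### A.2 Examples in which an extra neuron hurts

Take $d=n=1$ and $h(x,z)=R\tanh(xz)$. As $z_1\to\infty$, $\xi(x)$ tends to $\mathrm{sign}(x)$, which is a uniform sign under $\rho$. Each $g_N$ converges by dominated convergence. Finitely many strict inequalities $g_N>g_{N-1}$ for uniform signs therefore persist for large $z_1$. So in this subsection the $\xi_i$ are independent uniform signs, $\mathbb E$ refers to them, and $M=N-1$.

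**Proof of Theorem 1(2).** Let $\psi$ be the piecewise linear interpolant of $a^2/2$ on the grid $\{-1+2k/M:0\le k\le M\}$, with its two outer pieces extended to $\mathbb R$. Its slope jumps by $2/M$ at each interior grid point. For small $t>0$, let $\Phi_t$ be the moving average of $t\psi$ over windows of half-length $t/(M\kappa)$. Then $\Phi_t''\in\{0,\kappa\}$ almost everywhere, so $\ell(a,y)=\lambda\Phi_t(a/R)$ satisfies Assumption 1.

At interior grid points, $\Phi_t=t\psi+t^2/(2M^2\kappa)$. The average $u'$ is an interior grid point with probability $1-2^{1-M}$. The average $u$ never is, because $M$ and $N$ are coprime. Hence $\Phi_t(u)=t\psi(u)$ for small $t$.

The $N$ leave-one-out averages occupy at most two adjacent grid points, and their mean is $u$. So $\psi(u)$ is the mean of their $\psi$-values. This gives
$$\psi(u')=\frac1{2M}+\frac1{M^2}\sum_{i<l\le M}\xi_i\xi_l,\qquad\psi(u)=\frac1{2M}+\frac{M-1}{NM^2}\sum_{i<l\le N}\xi_i\xi_l.$$
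Expanding (4) as $t\to0$ with $N$ and $\kappa$ fixed, we have $g_N=\mathbb E\Phi_t(u)-\frac N2\mathrm{Var}\,\Phi_t(u)+O(t^3)$, and similarly for $g_M$. Thus
$$g_M=\frac t{2M}+\frac{t^2}{M^2}\Big(\frac{1-2^{1-M}}{2\kappa}-\frac{M-1}4\Big)+O(t^3),\qquad g_N=\frac t{2M}-\frac{t^2}{M^2}\cdot\frac{(M-1)^2}{4M}+O(t^3).$$
Subtracting,
$$g_N-g_M=\frac{t^2}{M^2}\Big(\frac{M-1}{4M}-\frac{1-2^{1-M}}{2\kappa}\Big)+O(t^3).$$
The bracket is positive exactly under the stated condition on $\kappa$. ∎

**Proof of Theorem 2(2).** Take $y_1=0$. Writing the Gaussian weight as a Fourier integral gives
$$e^{-Ng_N}=\sum_{k\in\mathbb Z}(-1)^{kN}J_k^{N},\qquad J_k^N=\sqrt{\frac N{2\pi\kappa}}\int_{-\pi/2}^{\pi/2}\cos^N\!x\;e^{-N(x+k\pi)^2/(2\kappa)}\,dx.$$
The terms $J_k^N$ are even in $k$ and decrease in $|k|$. For odd $N$ the series alternates, so
$$e^{-Ng_N}\le J_0^N\le\sqrt{N/M}\,J_0^M.$$
Put $q=e^{-\pi^2M/(2\kappa)}$. Symmetrizing in $x$ shows that $J_1^M\ge qJ_0^M$. Since $M$ is even, $e^{-Mg_M}\ge(1+2q)J_0^M$. Therefore
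$$Ng_N-Mg_M\ge\log(1+2q)-\frac1{2M}\ge q-\frac1{2M}.$$
Let $\zeta$ be standard normal. Since $\cos x\ge e^{-x^2}$ on $[-1,1]$,
$$J_0^M=\mathbb E\cos_+^M\big(\sqrt{\kappa/M}\,\zeta\big)\ge e^{-1}\,\mathbb P(|\zeta|\le\kappa^{-1/2})\ge\frac1{6\sqrt\kappa}.$$
So $Mg_M\le2+\frac12\log\kappa$, and we conclude that
$$NM(g_N-g_M)\ge Me^{-\pi^2M/(2\kappa)}-\tfrac12\log\kappa-3.$$
For large $\kappa$, the right side is positive at $M=\log\kappa$ and at $M=a\kappa\log\kappa$. Its first term is log-concave in $M$, so it is positive on the whole interval between them. ∎

### A.3 The squared loss

**Proof of Theorem 2(1).** Translate $\xi$ by $-(y_j/R)_j$. Then $\Phi(v)=\frac\kappa2|v|^2$, and $\xi$ takes values in a ball of radius one. Put $\eta=\sqrt{\tau\log N}$. If $C_1$ is large, then $\eta$ is as small as we wish and $1/N\le\tau\le\eta$.

We use $S_M$, $V_M$ and $P_{M,v}$ from Appendix B, with the $\xi_i$ drawn under $\rho$. Write $V=V_{N-1}$, $\xi=\xi_N$ and $m=\mathbb E\xi$. Given $X^N$, the other features have law $P_{N-1,\xi}$. Moreover,
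$$\frac{dP_1}{d\rho}=e^{Ng_N-V(\xi)},\qquad \tau\,\mathbb E[S_N\mid X^N]=\nabla V(\xi).$$
In particular $\kappa m=\mathbb E\nabla V(\xi)$. By exchangeability,
$$A:=\kappa\,\mathbb E|u-m|^2=\tau\,\mathbb E\langle S_N,\xi-m\rangle=\mathbb E\langle\nabla V(\xi)-\nabla V(m),\,\xi-m\rangle.$$
By Lemma 2, $V$ is convex with $\tau$-Lipschitz gradient. Hence $A\le\tau$, and Lemma 1(a) gives
$$|\nabla V(m)-\kappa m|^2\le\mathbb E|\nabla V(\xi)-\nabla V(m)|^2\le\tau A.\tag{16}$$

Insert $\mathbb E\Phi(u)=\Phi(m)+A/2$ and $K_1=Ng_N-\mathbb EV(\xi)$ into (11). This gives the two identities
$$g_N-g_\infty=\frac A2+\frac TN+H_1,\qquad (N-1)(g_{N-1}-g_N)=\frac A2+\frac TN-H_2+H_3,$$
where
$$H_1=\Phi(m)+K_1-g_\infty,\qquad H_2=\mathbb EV(\xi)-V(m),\qquad H_3=(N-1)g_{N-1}+\Phi(m)-V(m).$$
We will show that $0\le H_1\le C\tau A$, and that $H_2$ and $H_3$ both equal $(1+O(\eta))A/2$. The first identity then gives $A\le2(g_N-g_\infty)$, and (7) follows by subtracting the two identities.

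*The term $H_1$.* It is nonnegative by (4). Linearizing $\Phi$ at $m$ in (4) gives $H_1\le\mathrm{KL}(P_1\|\rho_{\kappa m})$; this is the entropy sandwich of Nitanda et al. (2022) and Chizat (2022). We have $\rho_{\kappa m}\propto e^UP_1$ with $U=V(\xi)-V(m)-\langle\kappa m,\xi-m\rangle$. By convexity of $V$,
$$|U|\le2|\nabla V(\xi)-\nabla V(m)|+2|\nabla V(m)-\kappa m|\le8\tau.$$
Lemma 1(b) and (16) now give $H_1\le C\tau A$.

*The term $H_2$.* Let $q(t)$ be the second derivative of $t\mapsto V(m+t(\xi-m))$. Then
$$H_2=\mathbb E\int_0^1(1-t)q(t)\,dt,\qquad A=\mathbb E\int_0^1q(t)\,dt.$$
By Lemma 2, $q(t)=(1+O(\eta))q(0)$ on $[0,1]$. So $H_2=(1+O(\eta))A/2$.

*The term $H_3$.* Write $S=S_{N-1}$, and let $\mathbb E_v$ and $\mathrm{Var}_v$ refer to $P_{N-1,v}$. Expanding squares gives
$$(N-1)\Phi(u')+\Phi(m)=\frac\tau2|S+m|^2+Y,\qquad Y=\frac{\tau\,|S-(N-1)m|^2}{2(N-1)}.$$
Hence $H_3=-\log\mathbb E_me^{-Y}$, and so
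$$\mathbb E_mY-\tfrac12\mathbb E_mY^2\le H_3\le\mathbb E_mY.\tag{17}$$

Put $\mathcal T(v)=\tau\,\mathrm{Var}_vS$. Under $P_{N-1,v}$, one feature has law $\nu_v\propto e^{-V_{N-2}(v+\cdot)}\,\mathrm{Law}_\rho(\xi)$. The computation used for $A$ shows that
$$\mathcal T(v)=\frac{N-1}2\iint\big\langle\nabla V_{N-2}(v+a)-\nabla V_{N-2}(v+a'),\,a-a'\big\rangle\,\nu_v(da)\,\nu_v(da').$$
Suppose $v$ moves by at most $2$. By Lemma 2, the nonnegative integrand changes by a factor $1+O(\eta)$, and $\nu_v$ changes by a factor in $[e^{-4\tau},e^{4\tau}]$. Therefore $\mathcal T(m)=(1+O(\eta))\,\mathbb E\mathcal T(\xi)$. The law of total variance gives
$$NA=\tau\,\mathrm{Var}\,S_N=\mathbb E\mathcal T(\xi)+\tau^{-1}\mathrm{Var}\,\nabla V(\xi),$$
and the last term lies in $[0,A]$ by (16). Thus $\mathcal T(m)=(1+O(\eta))NA$. Also by (16),
$$\tau\,|\mathbb E_mS-(N-1)m|^2=\tau^{-1}|\nabla V(m)-\kappa m|^2\le A.$$
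It follows that $\mathbb E_mY=(1+O(\eta))A/2$.

It remains to bound $\mathbb E_mY^2$. Let $\tilde S$ be an independent copy of $S$, and put $\Xi=\frac\tau4|S-\tilde S|^2$. By (21), conditionally on the unordered pairs, $\Xi$ has the law of $\Xi_0=\frac\tau4|\sum_i\varepsilon_id_i|^2$ with uniform signs, reweighted by $e^{-\Xi_0}$. Under uniform signs, $\mathbb E\Xi_0^2\le3(\mathbb E\Xi_0)^2\le3\kappa\,\mathbb E\Xi_0$. By Jensen's inequality and Lemma 1(c),
$$\tau^2\,\mathbb E_m|S-\mathbb E_mS|^4\le16\,\mathbb E_m\Xi^2\le48\kappa\,\mathbb E_m\Xi=24\kappa\,\mathcal T(m).$$
Hence $\mathbb E_mY^2\le CN^{-2}(\kappa NA+A^2)\le C\tau A$. By (17), $H_3=(1+O(\eta))A/2$. ∎

### A.4 Self-concordant losses

**Proof of Theorem 3.** In this proof, constants may depend on $\Gamma R$. Following Nitanda (2024), we center at $\mu_*$: replace $\rho$ by $\mu_*$, $\xi$ by $\xi-m_*$, and $\Phi$ by $B(m_*+\cdot\,,m_*)$. This preserves $P$, $P'$ and (8). We now have
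$$\mathbb E_{\mu_*}\xi=0,\qquad \Phi\ge\Phi(0)=0,\qquad g_N=\Delta_N/\lambda,\qquad |\nabla\Phi|^2\le2\kappa\Phi,$$
the last by Lemma 1(a). Let $\mathbb E_*$ and $\mathbb E'$ refer to $\mu_*^{\otimes N}$ and $P'\otimes\mu_*$.

*Moment bounds.* Put $|v|_0^2=\langle v,\nabla^2\Phi(0)v\rangle$ and $s=\mathbb E_{\mu_*}|\xi|_0^2\le\kappa$. The hypothesis gives $\phi_j''(a)\le e^{\Gamma R|a-a'|}\phi_j''(a')$. Consequently,
$$c|v|_0^2\le\Phi(v)\le C|v|_0^2\ \text{ on }[-2,2]^n,\qquad b'\le\frac CN|\xi_N-u'|_0^2,\qquad b\ge\Big(1-\frac CN\Big)b'.$$
Let $W=N\Phi(u)$. Expanding the moments of an i.i.d. sum gives
$$cs\le\mathbb E_*W\le Cs,\qquad \mathbb E_*W^2\le C(s^2+\kappa s/N)\le C\kappa\,\mathbb E_*W.$$
By Lemma 1(c), $\mathbb EW^2\le C\kappa\,\mathbb EW$. By (11) and Jensen's inequality, $\mathbb EW\le Ng_N\le\mathbb E_*W\le Cs$. The same argument at width $N-1$ gives $\mathbb E'\Phi(u')\le Cs/N$. If $s=0$ all errors vanish, so assume $s>0$. By Cauchy–Schwarz,
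$$Ng_N\ge\mathbb E_*\frac W{1+W}\ge\frac{(\mathbb E_*W)^2}{\mathbb E_*W+\mathbb E_*W^2}\ge\frac{cs}\kappa.\tag{18}$$

*The increment.* Let $Y=N\Phi(u)-(N-1)\Phi(u')$ and $\delta=Ng_N-(N-1)g_{N-1}$. Then $\mathbb E[e^Yf]=e^\delta\,\mathbb E'f$ for every bounded $f$. Since $(N-1)(g_{N-1}-g_N)=g_N-\delta$, it suffices to prove $\delta\le\frac34g_N$. We may assume $\delta>0$.

Put $a=\langle\theta',\xi_N\rangle$. Then $\mathbb E'a=0$, so $e^\delta=\mathbb E[e^Y(1-a/2)]$. By (8) and $\Phi(u')\le\langle\theta',u'\rangle$, we have $Y\le a+b'$. We also have
$$Y=\Phi(u)+\langle\theta,\xi_N-u\rangle-b,$$
so that $\mathbb EY\le g_N-\mathbb Eb$ and $Y_-\le2|\theta|+b$. The second derivative of $e^y(1-y/2)$ is at most $y_-/2$, which gives $e^y(1-y/2)\le1+y/2+y_-^3/12$. Therefore
$$e^\delta-1\le\tfrac12g_N-\tfrac12\mathbb Eb+\tfrac1{12}\mathbb EY_-^3+\tfrac12\mathbb E[e^Yb'].\tag{19}$$

Using $|\theta|^2\le2\tau W$, $\mathbb EW^{3/2}\le C\sqrt\kappa\,\mathbb EW$, $b\le4\tau$ and $\tau^2\le1/N$, we get
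$$\mathbb EY_-^3\le C\kappa^2N^{-1/2}g_N+\frac CN\,\mathbb Eb.$$
Together with the last term here, the terms of (19) that contain $b$ or $b'$ sum to at most
$$\tfrac12\mathbb E\big[(e^Y-1+C/N)\,b'\big]\le\tfrac12e^\delta\,\mathbb E'\big[(Y_++C/N)\,b'\big]\le Ce^\delta\,\mathbb E'\big[(|\theta'|+\tau)\,b'\big].$$
Integrating $b'$ over $X^N\sim\mu_*$ gives at most $C(s+\Phi(u'))/N$. Moreover $|\theta'|\le2\kappa$, and $\mathbb E'|\theta'|\le(2\kappa\,\mathbb E'\Phi(u'))^{1/2}\le C\kappa/\sqrt N$. So the last expectation is at most $C\kappa sN^{-3/2}$, which is at most $C\kappa^2N^{-1/2}g_N$ by (18).

Dividing (19) by $e^\delta\ge1$, we obtain
$$1-e^{-\delta}\le\big(\tfrac12+C\kappa^2N^{-1/2}\big)\,g_N.$$
For $N\ge C_3\kappa^4$, the right side is at most $\frac23g_N$, and $g_N\le C\kappa/N$ is small. Hence $\delta\le\frac34g_N$. ∎

## B Auxiliary results

We first collect three elementary facts.

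**Lemma 1.**

(a) *If $\Psi$ is convex with $K$-Lipschitz gradient on a Euclidean space, then*
$$\Psi(v)-\Psi(w)-\langle\nabla\Psi(w),v-w\rangle\ge\frac1{2K}|\nabla\Psi(v)-\nabla\Psi(w)|^2.$$

(b) *If $\nu'\propto e^U\nu$ and $U$ has oscillation $\omega$, then*
$$\mathrm{KL}(\nu\|\nu')=\log\mathbb E_\nu e^{U-\mathbb E_\nu U}\le\min\{\omega^2/8,\ e^\omega\,\mathrm{Var}_\nu U\}.$$

(c) *If $W\ge0$ and $\mathbb EW^2\le K\,\mathbb EW<\infty$, then $\mathbb E[W^2e^{-W}]\le K\,\mathbb E[We^{-W}]$.*

*Proof.* Part (a) is the standard co-coercivity inequality. Part (b) follows from Hoeffding's lemma and from $e^x\le1+x+e^\omega x^2$ for $|x|\le\omega$. For (c), take expectations in $W(W-K)e^{-W}\le e^{-K}W(W-K)$. ∎

Next, let $\xi_1,\xi_2,\dots$ be i.i.d. in a Euclidean space, with values in a set of diameter at most $2$. Put $S_M=\sum_{i\le M}\xi_i$ and, for $\tau>0$,
$$V_M(v)=-\log\mathbb E\,e^{-\frac\tau2|S_M+v|^2}.$$
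Let $P_{M,v}$ be the law of $(\xi_i)_{i\le M}$ reweighted by $e^{-\frac\tau2|S_M+v|^2}$, with expectation $\mathbb E_v$. Differentiation gives
$$\nabla V_M(v)=\tau\,\mathbb E_v[S_M+v],\qquad\nabla^2V_M(v)=\tau I-\tau^2\,\mathrm{Cov}_v(S_M).\tag{20}$$

Take two independent samples $(\xi_i)$ and $(\tilde\xi_i)$ from $P_{M,v}$, with sums $S$ and $\tilde S$. Their joint weight is
$$e^{-\frac\tau4|S+\tilde S+2v|^2}\,e^{-\frac\tau4|S-\tilde S|^2}.$$
The first factor and the underlying product measure are invariant under each swap $\xi_i\leftrightarrow\tilde\xi_i$. Condition on the unordered pairs $\{\xi_i,\tilde\xi_i\}$, and let $\pm d_i$ be their differences, so that $|d_i|\le2$. Then
$$S-\tilde S=\sum_i\varepsilon_id_i,\quad\text{where }\varepsilon\in\{\pm1\}^M\text{ has law proportional to }e^{-\frac\tau4|\sum_i\varepsilon_id_i|^2}.\tag{21}$$
This duplication of variables goes back to Ginibre (1970); see also Regev and Stephens-Davidowitz (2017).

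The following lemma serves only as a tool for Theorem 2. Mikulincer and Sohn (2025) prove related covariance estimates for rank-one Ising models. The counting step is the perceptron argument of Novikoff (1962). We also use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

**Lemma 2.** *Let $N\ge2$ and $0\le M\le N$, and suppose $\eta=\sqrt{\tau\log N}\le c$. Then for all $v,v'$,*
$$0\prec\nabla^2V_M(v)\preceq\tau I,\qquad\nabla^2V_M(v)\preceq e^{C\eta|v-v'|}\,\nabla^2V_M(v').$$

*Proof.* Fix a unit vector $e$. Let $\gamma$ be the standard Gaussian measure, and write $\zeta_e=\langle\zeta,e\rangle$. Put $a_i=\sqrt{\tau/2}\,d_i$, so that $|a_i|^2\le2\tau$. Let
$$\Pi(\zeta)=\prod_i\cos\langle\zeta,a_i\rangle,\qquad \Pi_+(\zeta)=\prod_i\cos_+\langle\zeta,a_i\rangle.$$
The Fourier transforms of $\gamma$ and $\zeta_e^2\gamma$ at a point $w$ are $\exp(-|w|^2/2)$ and $(1-\langle w,e\rangle^2)\exp(-|w|^2/2)$. So (20) and (21) give
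$$\partial_e^2V_M(v)=\tau\,\mathbb E_vf,\qquad f=\frac{\int\zeta_e^2\,\Pi\,d\gamma}{\int\Pi\,d\gamma}.$$
Here $f$ is the conditional expectation of $1-\frac\tau2\langle S-\tilde S,e\rangle^2$ given the unordered pairs. Thus $f\le1$, its denominator is positive, and $f$ does not involve $v$. We first prove $f\ge cN^{-2}$.

*Step 1: the oscillating part is negligible.* Let
$$\mathcal K=\big\{\zeta:\ |\langle\zeta,a_i\rangle|\le\tfrac12\text{ for all }i\big\},\qquad J=\int\Pi_+\,d\gamma,\qquad \beta=\int_{\mathcal K^c}(1+\zeta_e^2)\,|\Pi|\,d\gamma.$$
Given $\zeta\notin\mathcal K$, start from $t=0$. As long as $\pm\langle\zeta-t,a_i\rangle>\frac12$ for some $i$ and some sign, add $\pm a_i/(4\tau)$ to $t$. Each step lowers $|\zeta-t|^2$ by at least $1/(8\tau)$. The procedure therefore stops after some number $k\ge1$ of steps, with $w=\zeta-t\in\mathcal K$. The Gaussian density at $\zeta$ is at most $\exp(-k/(16\tau))$ times the density at $w$. For a given $k$, there are at most $(2N)^k$ possible vectors $t$, and each satisfies $|t|^2\le k^2/(8\tau)$.

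For fixed $t$, there are reals $c_i$ such that
$$|\Pi(t+w)|\le\prod_i\cos_+\big(c_i+\langle w,a_i\rangle\big)\qquad\text{for all }w\in\mathcal K.$$
To see this, reduce $\langle t,a_i\rangle$ modulo $\pi$ to a number in $[-\frac\pi2,\frac\pi2]$. If its absolute value is at most $\frac\pi2-\frac12$, take it as $c_i$. Otherwise the $i$-th factor of $|\Pi(t+w)|$ is at most $\sin1<\cos\frac12$, and $c_i=0$ works.

The $\gamma$-integral of the right side is an even log-concave function of $(c_i)$, by Prékopa's theorem. It is therefore at most its value $J$ at zero. Inserting a factor $\exp(\pm w_e)$ translates $\gamma$ and multiplies it by $\exp(1/2)$, so the integral stays below $2J$. Since $w_e^2\le\exp(w_e)+\exp(-w_e)$, we obtain for small $\eta$
$$\beta\le CJ\sum_{k\ge1}(2N)^k\Big(1+\frac{k^2}\tau\Big)\exp\Big(-\frac k{16\tau}\Big)\le J\exp\Big(-\frac1{32\tau}\Big)=J\,N^{-1/(32\eta^2)}.$$

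*Step 2: the main part.* Put $s=1/N$. For $\zeta\in\mathcal K$, the shift $\zeta\mapsto\zeta\pm se$ moves each $\langle\zeta,a_i\rangle$ by at most $1/(2N)$. Since $|\tan|<2$ on $[-1,1]$, we have $\Pi_+(\zeta\pm se)\ge\Pi_+(\zeta)/3$. Also
$$\sum_\pm(x\pm s)^2\exp(\mp sx-s^2/2)\ge cs^2\qquad\text{for all real }x,$$
as one sees by treating $|x|\ge2s$ and $|x|<2s$ separately. Changing variables by the two shifts and averaging,
$$\int\zeta_e^2\,\Pi_+\,d\gamma\ge cs^2\int_{\mathcal K}\Pi_+\,d\gamma\ge cN^{-2}(J-\beta).$$
We have $\Pi=\Pi_+$ on $\mathcal K$, and $0\le\Pi_+\le|\Pi|$ everywhere. Hence, for small $\eta$,
$$f\ge\frac{cN^{-2}(J-\beta)-2\beta}{J+\beta}\ge c'N^{-2}.$$
This proves the first assertion.

*Step 3: dependence on $v$.* By (20) and the first assertion, $\mathrm{Cov}_v(S)\preceq I/\tau$ for every $v$. The laws $P_{M,v}$ form the full exponential family generated by $S$. So for each unit vector $w$, the variable $\langle S+\tilde S,w\rangle$ is sub-Gaussian with variance proxy $2/\tau$.

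Let $\mathbb E_v^f$ refer to the two-sample law reweighted by $f$. Its relative entropy with respect to the unweighted law is at most $\log(1/\mathbb E_vf)\le C\log N$. By the Donsker–Varadhan inequality,
$$\big|\partial_w\log\mathbb E_vf\big|=\tau\,\big|(\mathbb E_v^f-\mathbb E_v)\langle S+\tilde S,w\rangle\big|\le C\sqrt{\tau\log N}=C\eta.$$
Integrating along the segment from $v'$ to $v$ proves the second assertion. ∎
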